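\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\wave}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}

\title{A Short Proof of Robust Preconditioning for an Inverse Wave Problem from Photoacoustic Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigl, Scherzer, Sogn and Zulehner constructed a preconditioner for recovering the initial value of a wave from boundary observations. For a fixed augmentation parameter, the resulting condition number is bounded independently of the \emph{regularization parameter} and, for their discretization of the augmented system, of the \emph{discrete state space}. We give a short direct proof of this theorem, with explicit constants. One computation covers the plain, the augmented and the discretized augmented optimality system, and no saddle point theory is used.
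\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper we give a short proof of the main theorem of Beigl, Scherzer, Sogn and Zulehner \cite{BSSZ} on \emph{regularization parameter robust} preconditioning. The underlying inverse problem is a model of photoacoustic tomography (PAT) on a bounded domain with unit sound speed. An unknown initial pressure $u$ generates the wave
\begin{equation}\label{eq:pat}
 y''-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=u,\quad y'(0)=0,
\end{equation}
and $u$ is sought from measurements of $y$ on an interior surface $\Gamma$. Tikhonov regularization with parameter $\alpha>0$ leads to a saddle point system, which may be augmented with a parameter $\rho>0$. The formulation and the block diagonal preconditioner are those of \cite{BSSZ}, which builds on the space-time approach of \cite{CM} and on operator preconditioning \cite{MW}. We show that the preconditioned system has condition number
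\begin{equation}\label{eq:intro}
 \kappa\le(1+\rho^{-1/2})(1+\rho+\Cobs^2),
\end{equation}
where $\Cobs$ depends only on the geometry and on $T$. This holds for the continuous system, augmented or not. It also holds for the augmented system on every conforming state space, paired with the multiplier space of \cite{BSSZ}. These are all the cases treated there.

The proof in \cite{BSSZ} verifies the four Brezzi conditions, applies Brezzi's theorem with its stability estimates \cite[Theorem 4.2.3]{BBF}, and then repeats the verification for the discrete spaces. Other general results could replace Brezzi's theorem. The characterization of robust norms in \cite{Z} and \cite[Theorem 2.2]{BSZ} reduces the claim to spectral equivalences of Schur complement type. The spectral inclusions of \cite{RW,Bac} apply if the upper left block is coercive, as it is in the augmented case, and \cite{KSZ} gives sharp bounds in terms of the Brezzi constants. All of these routes need an inf-sup or Schur complement estimate, followed by an abstract stability theorem.

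Our proof instead evaluates the quadratic form of the system at pairs in which \emph{the multiplier is a scalar multiple of the residual of the state}. The form is positive for one multiple, and negative for another if the state starts from zero. Every element is the sum of two such pairs, and the parallelogram law then bounds the inverse. The kernel of the constraint, its adjoint, Schur complements and spectral theory play no role. The only results we quote for the proof are the classical solution theory of the wave equation and the trace inequality.

Several ingredients are known. The estimate for states starting from zero, the second inequality in \eqref{eq:two} below, is the one behind the inf-sup condition in \cite{BSSZ}. Lemma~\ref{le:split} is a non-orthogonal form of the spectral gap of quasi-definite matrices (see \cite{VV}). For complementary subspaces in finite dimensions it is a case of the Courant--Fischer principle, and we claim no novelty for it. Its test element is of the kind used in T-coercivity \cite{BCZ}, which was developed for mixed problems in \cite{BC}; here neither mixed terms nor the norm of the test operator have to be estimated. Shifting the multiplier by the residual is a standard device for augmented Lagrangians \cite{FG}. In the augmented case our constants agree with those obtained by inserting the Brezzi constants of \cite{BSSZ} into \cite{RW,Bac}. Our contribution is the explicit splitting \eqref{eq:splitting} and the proof that it yields.

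Section~\ref{sec:wave} introduces the state space, and Section~\ref{sec:functional} the optimality system and its discretization. The main result, Theorem~\ref{th:main}, is proved in Section~\ref{sec:precond}. In Section~\ref{sec:example} we compare it with the computations in \cite{BSSZ}.

\subsection*{Basic notation}
All spaces are real. The set $\Omega\subset\R^d$, $d\ge1$, is a bounded domain, $\Omega_s$ is a nonempty open set with Lipschitz boundary and $\overline{\Omega_s}\subset\Omega$, and $\Gamma\subset\partial\Omega_s$ is measurable. For $0<T<\infty$ we write $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. The space $H^1_0(\Omega)$ may carry either the gradient norm or the full $H^1$ norm. By the trace theorem on $\Omega_s$ and Friedrichs' inequality there is a constant $c_\Gamma$ with
\begin{equation}\label{eq:trace}
 \norm{v}_{L^2(\Gamma)}\le c_\Gamma\norm{\nabla v}_{L^2(\Omega)}\quad\text{for all }v\in H^1_0(\Omega).
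\end{equation}

\section{Weak solutions and the state space}\label{sec:wave}
The wave operator $\wave[y]:=y''-\Delta y$ is defined on
\[
 W:=\{y\in L^2(0,T;H^1_0(\Omega)):\ y'\in L^2(\Omega_T),\ y''\in L^2(0,T;H^{-1}(\Omega))\}.
\]
We use the following textbook result.

\begin{theorem}[{\cite[Chapter 3, Section 8]{LM}}]\label{th:wave}
For $f\in L^2(\Omega_T)$, $y_0\in H^1_0(\Omega)$ and $y_1\in L^2(\Omega)$, exactly one $y\in W$ satisfies $\wave[y]=f$, $y(0)=y_0$ and $y'(0)=y_1$. Moreover, $(y,y')\in C([0,T];H^1_0(\Omega)\times L^2(\Omega))$, and the energy $E(t):=\norm{\nabla y(t)}_{L^2(\Omega)}^2+\norm{y'(t)}_{L^2(\Omega)}^2$ satisfies
\[
 E(t)=E(0)+2\int_0^t(f(s),y'(s))_{L^2(\Omega)}\,ds.
\]
\end{theorem}

Let $Y$ be the space of all these solutions. We define the \emph{residual} of a state by
\[
 B:Y\to\Lambda:=L^2(\Omega_T)\times L^2(\Omega),\qquad By:=(\wave[y],y'(0)).
\]
By Theorem~\ref{th:wave}, the map $y\mapsto(y(0),By)$ is a linear bijection from $Y$ onto $H^1_0(\Omega)\times\Lambda$. Hence $Y$ is a Hilbert space with the norm
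\[
 \norm{y}_Y^2:=\norm{y(0)}_{H^1_0(\Omega)}^2+\norm{By}_\Lambda^2 .
\]

\begin{lemma}\label{le:obs}
With $\Cobs^2:=c_\Gamma^2\,(T+T^2/2)$ we have $\norm{y}_{L^2(\Gamma_T)}\le\Cobs\norm{y}_Y$ for all $y\in Y$.
\end{lemma}
\begin{proof}
Let $f=\wave[y]$. The energy identity gives $\frac{d}{dt}\sqrt{E+\varepsilon}\le\norm{f(t)}_{L^2(\Omega)}$ for $\varepsilon>0$. Integrating and letting $\varepsilon\to0$, we obtain
\[
 \sqrt{E(t)}\le\sqrt{E(0)}+\sqrt t\,\norm{f}_{L^2(\Omega_T)}\le\sqrt{1+t}\,\norm{y}_Y .
\]
By \eqref{eq:trace}, $\norm{y(t)}_{L^2(\Gamma)}^2\le c_\Gamma^2(1+t)\norm{y}_Y^2$. Integration over $(0,T)$ gives the claim.
\end{proof}

\section{The regularized problem}\label{sec:functional}
A state $y\in Y$ solves \eqref{eq:pat} with $u=y(0)$ precisely if $By=0$. Given data $z_d\in L^2(\Gamma_T)$ and $\alpha>0$, the regularized problem is to minimize
\begin{equation}\label{eq:tikhonov}
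 \mathcal T_\alpha(y):=\frac12\norm{y-z_d}_{L^2(\Gamma_T)}^2+\frac\alpha2\norm{y(0)}_{H^1_0(\Omega)}^2\quad\text{subject to}\quad By=0.
\end{equation}

\subsection{The optimality system}
For $r\ge0$ and $y,p\in Y$ put
\[
 a_{\alpha,r}(y,p):=(y,p)_{L^2(\Gamma_T)}+\alpha\,(y(0),p(0))_{H^1_0(\Omega)}+r\,(By,Bp)_\Lambda,\qquad l(p):=(z_d,p)_{L^2(\Gamma_T)}.
\]
The Lagrangian is $\frac12a_{\alpha,r}(y,y)+(By,\lambda)_\Lambda-l(y)$. It is called \emph{plain} if $r=0$ and \emph{augmented} if $r>0$. Its stationary points are the pairs $(y,\lambda)\in Y\times\Lambda$ with
\begin{equation}\label{eq:kkt}
 a_{\alpha,r}(y,p)+(Bp,\lambda)_\Lambda+(By,\mu)_\Lambda=l(p)\quad\text{for all }(p,\mu)\in Y\times\Lambda .
\end{equation}

For $\rho>0$ let $\norm{y}_{\alpha,\rho}^2:=a_{\alpha,\rho}(y,y)$. By Lemma~\ref{le:obs} this norm is equivalent to $\norm{\cdot}_Y$, and
\begin{equation}\label{eq:two}
 \rho\norm{By}_\Lambda^2\le\norm{y}_{\alpha,\rho}^2\ \text{ for all }y\in Y,\qquad
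 \norm{p}_{\alpha,\rho}^2\le(\rho+\Cobs^2)\norm{Bp}_\Lambda^2\ \text{ if }p(0)=0.
\end{equation}
The second inequality is free of $\alpha$ because the regularization term vanishes when $p(0)=0$.

\subsection{Discretization and operator notation}
To treat the continuous and discrete systems together, let $V\ne\{0\}$ be a closed subspace of $Y$ and set
\begin{equation}\label{eq:M}
 M:=\{Bp:\ p\in V,\ p(0)=0\}.
\end{equation}
On the closed subspace $\{p\in V:p(0)=0\}$ we have $\norm{Bp}_\Lambda=\norm{p}_Y$, so $M$ is closed in $\Lambda$. If $V=Y$, then $M=\Lambda$ by Theorem~\ref{th:wave}. If $V=Y_h$ is a conforming discretization space, then $M$ is the multiplier space $\Lambda_h$ of \cite{BSSZ}.

We equip $X:=V\times M$ with the Hilbert norm $\norm{(y,\lambda)}_X^2:=\norm{y}_{\alpha,\rho}^2+\norm{\lambda}_\Lambda^2$. The system operator and the preconditioner $\A_{\alpha,r},\Pc_{\alpha,\rho}:X\to X'$ are given, for $x=(y,\lambda)$ and $w=(p,\mu)$ in $X$, by
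\begin{equation}\label{eq:operators}
 \langle\A_{\alpha,r}x,w\rangle:=a_{\alpha,r}(y,p)+(Bp,\lambda)_\Lambda+(By,\mu)_\Lambda,\qquad
 \langle\Pc_{\alpha,\rho}x,w\rangle:=(x,w)_X .
\end{equation}

\section{Robust preconditioning}\label{sec:precond}
We first record an elementary criterion for invertibility.

\begin{lemma}\label{le:split}
Let $K$ be a bounded self-adjoint operator on a Hilbert space $H$, and let $\gamma>0$. Suppose that every $x\in H$ can be written as $x=x_++x_-$ with
\[
 \gamma(Kx_+,x_+)\ge\norm{x_+}^2,\qquad\gamma(Kx_-,x_-)\le-\norm{x_-}^2 .
\]
Then $K$ is an isomorphism and $\norm{K^{-1}}\le\gamma$.
\end{lemma}
\begin{proof}
Let $x\ne0$ and $w:=x_+-x_-$. By symmetry and the parallelogram law,
\[
 \gamma(Kx,w)=\gamma(Kx_+,x_+)-\gamma(Kx_-,x_-)\ge\norm{x_+}^2+\norm{x_-}^2=\tfrac12\big(\norm{x}^2+\norm{w}^2\big)\ge\norm{x}\norm{w}.
\]
In particular $(Kx,w)>0$, so $w\ne0$ and $\gamma\norm{Kx}\ge\norm{x}$. Thus $K$ is injective with closed range. The orthogonal complement of the range is $\ker K=\{0\}$, so $K$ is onto.
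\end{proof}

\begin{theorem}[Robust preconditioning]\label{th:main}
Let $\alpha,\rho>0$, and assume one of the following:
\begin{enumerate}
 \item[(i)] $r=\rho$, and $V$ is any nonzero closed subspace of $Y$, for example $Y$ or $Y_h$;
 \item[(ii)] $r=0$ and $V=Y$.
\end{enumerate}
Let $M$ be given by \eqref{eq:M}, and let $\gamma\ge1$ satisfy
\begin{equation}\label{eq:gamma}
 \gamma^2\ge(1+\gamma)(\rho+\Cobs^2).
\end{equation}
Then $K:=\Pc_{\alpha,\rho}^{-1}\A_{\alpha,r}$ is a self-adjoint isomorphism of $X$, and
\[
 \norm{K}=\norm{\A_{\alpha,r}}_{\mathcal L(X,X')}\le\frac{1+\sqrt{1+4/\rho}}{2},\qquad
 \norm{K^{-1}}=\norm{\A_{\alpha,r}^{-1}}_{\mathcal L(X',X)}\le\gamma .
\]
In particular, $\kappa(K):=\norm{K}\norm{K^{-1}}\le(1+\rho^{-1/2})(1+\rho+\Cobs^2)$ for all $\alpha>0$ and all such $V$.
\end{theorem}

\begin{proof}
We drop the subscripts of the norms $\norm{\cdot}_{\alpha,\rho}$, $\norm{\cdot}_\Lambda$ and $\norm{\cdot}_X$. The Riesz map $\Pc_{\alpha,\rho}$ is an isometric isomorphism, which accounts for the equalities of operator norms, and $(Kx,w)_X=\langle\A_{\alpha,r}x,w\rangle$ is symmetric. Since $0\le r\le\rho$, the Cauchy--Schwarz inequality and \eqref{eq:two} give, for $x=(y,\lambda)$ and $w=(p,\mu)$,
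\[
 |(Kx,w)_X|\le\norm{y}\norm{p}+\rho^{-1/2}\big(\norm{\lambda}\norm{p}+\norm{y}\norm{\mu}\big).
\]
Hence $\norm{K}$ is at most the norm of the matrix $\left(\begin{smallmatrix}1&\rho^{-1/2}\\\rho^{-1/2}&0\end{smallmatrix}\right)$, which is $\frac12(1+\sqrt{1+4/\rho})\le1+\rho^{-1/2}$.

For the inverse put $\delta:=\rho-r$. By \eqref{eq:gamma} we have $0\le\delta\le\rho\le\gamma$. Moreover $\delta BV\subset M$, because $\delta=0$ in case (i) and $M=\Lambda$ in case (ii). Given $(y,\lambda)\in X$, we can therefore choose $p\in V$ with $p(0)=0$ and $(\gamma+\delta)Bp=\delta By-\lambda$. With $q:=y-p$ this gives a splitting in $X$,
\begin{equation}\label{eq:splitting}
 (y,\lambda)=x_++x_-,\qquad x_+:=(q,\delta Bq),\qquad x_-:=(p,-\gamma Bp).
\end{equation}
Both parts have the form $x=(v,\tau Bv)$ with $\tau\in\R$, and for such $x$ the definitions read
\[
 (Kx,x)_X=\norm{v}^2+(2\tau-\delta)\norm{Bv}^2,\qquad\norm{x}^2=\norm{v}^2+\tau^2\norm{Bv}^2 .
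\]
Taking $\tau=\delta$ and $\tau=-\gamma$, we obtain
\begin{align*}
 \gamma(Kx_+,x_+)_X-\norm{x_+}^2&=(\gamma-1)\norm{q}^2+\delta(\gamma-\delta)\norm{Bq}^2\ge0,\\
 \gamma(Kx_-,x_-)_X+\norm{x_-}^2&=(\gamma+1)\norm{p}^2-\gamma(\gamma+\delta)\norm{Bp}^2\le0,
\end{align*}
where the last inequality follows from \eqref{eq:two} and \eqref{eq:gamma}. By Lemma~\ref{le:split}, $K$ is an isomorphism with $\norm{K^{-1}}\le\gamma$. Finally, $\gamma=1+\rho+\Cobs^2$ satisfies \eqref{eq:gamma}, since the right-hand side then equals $\gamma^2-1$.
\end{proof}

\begin{remark}
In the numbering of the arXiv version of \cite{BSSZ}, the cases with $V=Y$ give Corollary~3.8 and Theorem~4.1 there, and the case $V=Y_h$ gives Corollary~4.3 and Theorem~4.4. As in that Corollary~4.3, independence of $Y_h$ refers to the bounds. The condition number itself varies slightly with $Y_h$, as \cite[Table 1]{BSSZ} shows.

The Brezzi conditions of \cite[Theorem 3.6]{BSSZ} can also be read off, with the same constants. The first is the Cauchy--Schwarz inequality, and the second holds because $a_{\alpha,0}(y,y)=\norm{y}_{\alpha,\rho}^2$ if $By=0$. The third is the first inequality in \eqref{eq:two}. The fourth follows from the second inequality in \eqref{eq:two} by testing $\lambda=Bp$, where $p(0)=0$, with $p$.
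\end{remark}

\begin{remark}
By Theorem~\ref{th:main}, the system \eqref{eq:kkt} has a unique solution $(y,\lambda)$ for every $\alpha>0$ and $r\ge0$. It satisfies $By=0$, and $\mathcal T_\alpha(y+p)=\mathcal T_\alpha(y)+\frac12a_{\alpha,0}(p,p)$ whenever $Bp=0$. Hence $y$ is the unique minimizer of \eqref{eq:tikhonov}.
\end{remark}

\section{Comparison with the numerical results}\label{sec:example}
The two observations of this section are not needed for the proof.

\subsection{An explicit bound for the test example}
The experiments in \cite[Section 5]{BSSZ} use $\Omega=(0,1)^d$, $\Omega_s=(\frac14,\frac34)^d$, $\Gamma=\partial\Omega_s$ and $T=\frac14$. For $v\in H^1_0(0,1)$, the Cauchy--Schwarz inequality on $(0,\frac14)$ and on $(\frac34,1)$ gives
\[
 v(\tfrac14)^2+v(\tfrac34)^2\le\tfrac14\int_0^1|v'|^2 .
\]
Applying this on lines parallel to each axis and summing over the axes yields \eqref{eq:trace} with $c_\Gamma=\frac12$. Thus $\Cobs^2=\frac{9}{128}$. For $\rho=1$ the number $\gamma=1.7$ satisfies \eqref{eq:gamma}, because $2.7\cdot\frac{137}{128}<2.89$. Theorem~\ref{th:main} then gives, for the augmented system,
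\[
 \kappa(K)\le1.7\cdot\frac{1+\sqrt5}{2}<2.76
\]
for every $\alpha>0$, every dimension $d$ and every conforming space $Y_h$. The values reported in \cite[Tables 1 and 2]{BSSZ} lie between $2.645$ and $2.664$.

\subsection{Dependence on the parameter $\rho$}
The iteration numbers in \cite[Table 5]{BSSZ} grow as $\rho\to0$. For $V=Y$, the order $\rho^{-1/2}$ in \eqref{eq:intro} is indeed attained. Let $p=t^2\psi$ with $0\ne\psi\in C_c^\infty(\Omega_s)$. Then $p(0)=0$ and $p$ vanishes on $\Gamma_T$, so that
\[
 \big(K(p,0),(0,Bp)\big)_X=\norm{Bp}_\Lambda^2=\rho^{-1/2}\norm{p}_{\alpha,\rho}\norm{Bp}_\Lambda .
\]
Hence $\norm{K}\ge\rho^{-1/2}$. Also $K(y,0)=(y,0)$ for every solution $y$ of \eqref{eq:pat}, so $\norm{K^{-1}}\ge1$. Therefore $\kappa(K)\ge\rho^{-1/2}$ for all $\alpha>0$ and $r\in\{0,\rho\}$.

\end{document}
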